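# Chernoff Information between Latent Gaussian Trees: A Sharp Accumulation Law for Grafting Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wei, Wang and Yuan asked how the Chernoff information between Gaussian trees behaves when grafting operations are concatenated. They obtained a partial ordering for operations that do not interact. We determine the order of growth for arbitrary operations, in binary trees observed only at their $N$ leaves. Let the edge correlations be any numbers in $[a,b]\subset(0,1)$. The least Chernoff information between two trees that are at least $k$ grafts apart has order $k$ if $2a^2>1$, order $k/\log^2(eN/k)$ if $2a^2=1$, and order $k(k/N)^{2\beta}$ if $2a^2<1$, where $\beta=\log_2\frac1{2a^2}$. The Gaussian lower bound follows from an estimate on generalized eigenvalues, and the same law holds for Ising trees. We also determine, up to constant factors, the number of samples needed to learn a tree with fewer than $k$ wrong grafts.

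## 1. Introduction

Tree models with hidden internal nodes are used in phylogenetics, network tomography and signal processing. A natural way to compare two such trees is to count the subtrees that must be cut off and pasted elsewhere to turn one into the other. This paper determines how much statistical evidence that count guarantees.

### 1.1. Motivation and related works

The best error exponent in testing finitely many hypotheses is their least pairwise Chernoff information [2]. Li, Wei, Wang and Yuan [1] expressed this quantity for Gaussian trees through generalized eigenvalues and computed it for one graft. They showed that it is monotone along chains of independent grafts, and found that a second, overlapping graft can reduce it. This leaves open how far many grafts can cancel one another.

The trees of [1] are fully observed. With hidden nodes there is a further difficulty: a graft far from the leaves is seen only through a faint signal. The strength of this signal changes at the Kesten–Stigum threshold $2a^2=1$.

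Above the threshold, $O(\log N)$ samples recover an Ising tree that is balanced [3] or has discretized weights [4], and $O(\log^2N)$ samples recover a balanced Gaussian tree [5]. Below it, [3, 5, 6] give polynomial upper and lower bounds with different exponents.

The closest earlier result is due to Roch and Sly [7, Lemma 1]. For Ising trees above the threshold, with weights on a fixed grid, they prove that the testing exponent is at least proportional to a "blow-up" distance between the trees. That distance is a relative of the grafting distance.

### 1.2. Contribution

Our main results are Propositions 6 and 8, summarized in the table. Each entry is both an upper and a lower bound, for Gaussian and for Ising trees. The entries hold uniformly over $1\le k\le c_0N$, and all constants depend only on $a$ and $b$.

| Regime | Least Chernoff information at grafting distance $\ge k$ | Samples needed for fewer than $k$ wrong grafts |
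|---|---|---|
| $2a^2>1$ | $k$ | $\log N$ |
| $2a^2=1$ | $k/\log^2(eN/k)$ | $\log N\,\log^2(eN/k)$ |
| $2a^2<1$ | $k\,(k/N)^{2\beta}$ | $(N/k)^{2\beta}\log(ek)$ |

The trees may have any shapes, the grafts may overlap, and the weights of the two trees need not be related. The first column of rates shows that cancellation never costs more than the loss already caused by the depth of the tree.

### 1.3. Comparison with earlier papers

- Compared with [1], we remove the independence assumption, hide the internal nodes, and obtain a growth rate in place of an ordering.
- For Ising trees with discretized weights, linear growth above the threshold is essentially the result of [7]. We remove the discretization, treat Gaussian trees, and find the law at and below the threshold. The use of well-separated test pairs comes from [7].
- Disjoint incompatible quartets are related to rearrangement distances in [9, 10]. Our quartets must also have short legs and consist of subtrees shared by both trees, because these are the ones that samples can test. The grouping of nearby leaves in our proof follows Mossel [11].
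- Our linear statistics adapt the flow estimators of [12] and the level-by-level normalization of [5]. The decay of information with depth is classical [5, 12].

### 1.4. Organization

Section 2 fixes the model. Section 3 converts grafting distance into conflicting quartets, and Section 4 converts these into linear statistics. Section 5 describes the hardest trees. Section 6 gives the accumulation law, Section 7 treats learning, and Section 8 concludes. The longer proofs are in the appendices.

## 2. Formulation

A tree $T$ has $N\ge4$ leaves labelled $1,\dots,N$ and unlabelled internal nodes of degree three. Fix $0<a\le b<1$. A weighted tree $G=(T,w)$ has a weight $w_e\in[a,b]$ on every edge. Let $\theta_{uv}$ be the product of the weights on the path from $u$ to $v$. We consider two models, both with $E[X_uX_v]=\theta_{uv}$.

- In a *Gaussian tree*, $(X_v)$ is a centered Gaussian vector.
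- In an *Ising tree*, $X_1$ is a uniform sign. The products $\xi_{uv}=X_uX_v$ along edges are signs with means $w_{uv}$, independent of each other and of $X_1$.

Only the leaves are observed. Their density is $p$ and their covariance matrix is $\Sigma$. Primes refer to a second weighted tree $G'$ in the same model. The Chernoff information is
$$CI(G\|G')=\max_{0\le\lambda\le1}\Big(-\log\int p^\lambda p'^{\,1-\lambda}\Big).$$
For Gaussian trees, let $\lambda_i$ be the eigenvalues of $\Sigma'\Sigma^{-1}$, called the generalized eigenvalues. Taking $\lambda=1/2$ gives
$$CI(G\|G')\ge\frac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.\tag{1}$$

The letters $c$ and $K$ denote positive constants that depend only on $a,b$ and may change between uses. The symbol $\asymp$ means equality up to such factors. For $s\ge1$ put
$$R(s)=\sum_{j=0}^{\lceil\log_2s\rceil}(2a^2)^{-j}\asymp\begin{cases}1,&2a^2>1,\\ \log(es),&2a^2=1,\\ s^\beta,&2a^2<1.\end{cases}$$
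Then $R\ge1$, $R$ is nondecreasing, and $R(2s)\le KR(s)$.

**Grafting.** A *graft* cuts an edge $uv$ with $u$ internal and suppresses $u$. It then joins $v$ to a new node placed on an edge of the component that contained $u$. This is the binary-tree form of the operation in [1], also known as subtree prune and regraft. The *grafting distance* $d(T,T')$ is the least number of grafts turning $T$ into $T'$.

An *agreement forest* is a partition of the leaves into blocks such that each block has the same induced topology in both trees, and distinct blocks span disjoint subtrees in each tree. We use two facts from Allen and Steel [8]:

- An agreement forest with $M$ blocks implies $d(T,T')\le2(M-1)$.
- Restricting both trees to a subset of the leaves does not increase $d$.

**Clades.** Deleting an edge leaves two parts. Each part, rooted at its end of that edge, is a *clade*. We regard a clade as a rooted leaf-labelled tree without weights, so a clade can be *common* to $T$ and $T'$. A clade $A$ has $|A|$ leaves and root variable $X_A$. Unless it is a single leaf, it has two child clades. A tree has fewer than $4N$ clades. Any two of them are nested, or disjoint, or overlap and together contain every leaf.

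Paths, distances and correlations $\theta_{AB}$ between disjoint clades refer to their roots. A *linear statistic* $Z_A$ is a combination of the leaf variables of $A$ with nonnegative coefficients. Its *loading* is $r_A=E[Z_AX_A]$. For disjoint clades,
$$E[Z_AZ_B]=r_Ar_B\theta_{AB}.\tag{2}$$
Every linear statistic satisfies
$$E e^{tZ}\le\exp(t^2E[Z^2]/2)\qquad(t\in\mathbb R).\tag{3}$$
For Ising trees this is Newman's inequality for nonnegative combinations of spins in a zero-field ferromagnet [13].

**Quartets.** For four disjoint clades, write $AB|CD$ if the paths from $A$ to $B$ and from $C$ to $D$ are disjoint. These two paths are the *legs*. The four-point condition states that
$$AB|CD\iff\theta_{AB}\theta_{CD}>\theta_{AC}\theta_{BD},\tag{4}$$
and in that case $\theta_{AC}\theta_{BD}\le b^2\theta_{AB}\theta_{CD}$.

This condition is stable when the legs are short. Put $\eta_0=a^{44}(1-b^2)/5$, and suppose $AB|CD$ holds with legs of length at most $22$. Let $r_A,\dots,r_D>0$. Suppose $|\gamma_{AB}-r_Ar_B\theta_{AB}|\le\eta_0r_Ar_B$, and likewise for the pairs $CD$, $AC$ and $BD$. Then
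$$\gamma_{AB}>0,\qquad\gamma_{CD}>0,\qquad\gamma_{AB}\gamma_{CD}>\gamma_{AC}\gamma_{BD}.\tag{5}$$
Indeed, the gap in (4) is at least $5\eta_0$. After division by $r_Ar_Br_Cr_D$, the errors reduce it by at most $4\eta_0$.

## 3. Grafting distance and conflicts

Let $T\ne T'$. Two common clades cannot overlap and together contain every leaf. If they did, every edge of $T$ would cut off a common clade, which forces $T=T'$. Hence the maximal common clades partition the leaves.

**Definition 1.** A *conflict* of $T$ with $T'$ consists of four distinct maximal common clades such that $AB|CD$ holds in $T$, with legs of length at most $20$, and fails in $T'$.

The two legs may be arbitrarily far from each other.

**Proposition 1.** *If a set $U$ of maximal common clades meets every conflict of $T$ with $T'$, then $d(T,T')\le9|U|$.*

The proof, in Appendix A, builds an agreement forest directly from the two trees. It never follows a sequence of grafts, so interactions between grafts play no role.

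## 4. Reduction to linear statistics

### 4.1. One statistic for each clade

For a rooted tree $A$, let $p_j(A)$ be the sum of $2^{-\mathrm{depth}(i)}$ over its leaves $i$ of depth at most $j$. Define $Z_{A,j}$ recursively. If $A$ is a leaf, set $Z_{A,j}=X_A$. If $p_j(A)=0$, set $Z_{A,j}=0$. Otherwise let $A_1,A_2$ be the children of $A$, and let $Z_{A,j}$ be a positive multiple of
$$Y_{A,j}=p_{j-1}(A_1)Z_{A_1,j-1}+p_{j-1}(A_2)Z_{A_2,j-1}.\tag{6}$$
The multiples are chosen to make the variances close to one.

**Proposition 2.** *Let $A$ be a common clade of $G$ and $G'$, where $G=G'$ is allowed. Put $\bar E=(E+E')/2$ and $h=\lceil\log_2|A|\rceil$, and let $0\le\delta\le1/(2\sqrt{h+1})$. Suppose that $Z_{A,h}$ and every nonzero $Z_{B,j}$ used to build it satisfy $|(\bar EZ^2)^{1/2}-1|\le\delta$. Then*
$$\big(\bar E[Z_{A,h}X_A]\big)^2\ge\frac1{16e\,R(|A|)}.$$

The proof is in Appendix B. Normalization errors enter only through $\delta^2$, which is needed for the sharp rate at the threshold.

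### 4.2. Test pairs

**Proposition 3.** *Put $\eta=a^2\eta_0/4$, and fix the least even $L$ with $130\,b^{L/2}\le\eta/2$. Suppose $d(T,T')\ge k$, where $1\le k\le N$. Then there are $J\ge ck$ pairs of common clades, with all $2J$ clades disjoint, and a linear statistic for each clade with variance at most $2$ under both $G$ and $G'$. Writing $\rho_A=\max(r_A,r'_A)$, they satisfy:*

1. *$\rho_A^2\ge\varepsilon$ for every chosen clade, where $\varepsilon=c/R(N/k)\le1$.*
2. *$|E[Z_AZ_B]-E'[Z_AZ_B]|\ge\eta\rho_A\rho_B$ for every chosen pair $(A,B)$.*
3. *Clades from different pairs are at distance greater than $L$ in both trees.*

The proof is in Appendix C.

## 5. Bottleneck: rearranging deep clades

Divide the leaves into $m$ groups, each of size at least $\lfloor N/m\rfloor$. On the groups fix rooted binary trees $B_1,\dots,B_m$ whose leaves all have depth at least $\lfloor\log_2(N/m)\rfloor$.

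For a permutation $\pi$ of $\{1,\dots,m\}$, let $C_1=B_{\pi(1)}$. For $2\le j<m$, let $C_j$ have children $C_{j-1}$ and $B_{\pi(j)}$. Join the roots of $C_{m-1}$ and $B_{\pi(m)}$ by an edge, and give every edge weight $a$. Call the result $G_\pi=(T_\pi,a)$.

**Proposition 4.** *There is $c_1=c_1(a)>0$ with the following property. Let $k\ge1$ and $12k\le m\le N$. Suppose an estimator based on $n$ samples satisfies $d(\hat T,T_\pi)<k$ with probability at least $3/4$ under every $G_\pi$. Then*
$$n\ge c_1R(N/m)^2\log m.$$

The square appears because the position of a clade is visible only through its correlation with another clade, and both signals are attenuated. The proof is in Appendix D.

## 6. Chernoff information of trees connected by many grafting operations

### 6.1. Generalized eigenvalues

**Proposition 5.** *Let $1\le k\le N$. If two Gaussian trees satisfy $d(T,T')\ge k$, then at least $ck$ of their generalized eigenvalues satisfy*
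$$|\lambda_i-1|\ge\frac{c}{R(N/k)}.$$

The proof is in Appendix E.

### 6.2. The accumulation law

**Proposition 6 (main result).** *The following hold for Gaussian trees and for Ising trees.*

*(a) If $1\le k\le N$ and $d(T,T')\ge k$, then for all weights $w,w'$ in $[a,b]$,*
$$CI(G\|G')\ge\frac{c\,k}{R(N/k)^2}.$$

*(b) There is $c_0=c_0(a)>0$ such that, for $1\le k\le c_0N$, some two trees with all weights equal to $a$ satisfy $d(T,T')\ge k$ and*
$$CI(G\|G')\le\frac{K\,k}{R(N/k)^2}.$$

*Proof.* For Gaussian trees, (a) follows from (1) and Proposition 5. Every term in (1) is nonnegative, and a term with $|\lambda_i-1|\ge t$, where $t\le1/2$, is at least $ct^2$. The Ising case of (a) is in Appendix F.

For (b), choose an integer $m_0\ge12$ with $c_1\log m_0\ge2$. Put $c_0=1/m_0$ and $m=m_0k$. The family of Section 5 contains a pair at distance at least $k$, since otherwise a constant estimator would contradict Proposition 4. Let $I$ be the least Chernoff information among such pairs. By (a), $I>0$.

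Apply maximum likelihood over the family with $n=\lceil2m\log m/I\rceil$ samples. By the Chernoff bound, its output is at distance at least $k$ from the truth with probability at most $m!\,e^{-nI}\le1/4$. Proposition 4 gives $n\ge c_1R(N/m)^2\log m\ge2$. Since $n\ge2$, we also have $n\le4m\log m/I$. Therefore
$$I\le\frac{4m}{c_1R(N/m)^2}\le\frac{Kk}{R(N/k)^2}.\qquad\square$$

### 6.3. Grafting chains

**Proposition 7.** *Suppose every edge has weight $a$. In either model, $CI(G\|G')\asymp d(T,T')$ holds uniformly over all $N$ and all pairs of trees if and only if $2a^2>1$.*

*Proof.* We first show that $CI\le Kd$ for every $a$. Name the internal nodes, and in each graft give the new node the name of the suppressed one. Each graft then replaces at most three edges.

The joint density of all nodes has the form $\prod_v\phi(x_v)\prod_{uv}\psi(x_u,x_v)$, where the second product is over edges and $\phi,\psi$ are the same for both trees. Moreover $E|\log\psi(X_u,X_v)|\le K$ for any two nodes. Hence the Kullback–Leibler divergence between the fully observed trees is at most $Kd$. Hiding nodes cannot increase this divergence, and it bounds $CI$ from above.

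If $2a^2>1$, then $R$ is bounded, and Proposition 6(a) with $k=d$ gives the reverse inequality. Here $d\le N$, because the leaves can be regrafted one at a time. If $2a^2\le1$, Proposition 6(b) with $k=1$ gives distinct trees whose Chernoff information tends to zero as $N\to\infty$. $\square$

Above the threshold, every shortest grafting chain $G_0,G_1,\dots,G_k$ with a common weight therefore satisfies $CI(G_i\|G_j)\asymp|i-j|$, whether or not its operations are independent.

## 7. Learning a tree up to $k$ grafting operations

Let $n^*(N,k)$ be the least number of samples from which some estimator achieves $d(\hat T,T)<k$ with probability at least $3/4$ for every weighted tree. The estimator knows $a$ and $b$, but not the weights.

**Proposition 8.** *For Gaussian trees and for Ising trees, and for $1\le k\le N/12$,*
$$n^*(N,k)\asymp\Phi:=\max_{k\le m\le N}R(N/m)^2\log(em).$$

In the three regimes, the maximum is attained up to constants at $m=N$, $m=\lceil\sqrt{kN}\rceil$ and $m=k$ respectively. This gives the last column of the table. For example, exact recovery at the threshold takes $\Theta(\log^3N)$ samples. At every value of $a$, $O(\log N)$ samples reduce the number of wrong grafts to any fixed fraction of $N$.

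The estimator accepts a candidate tree if the data confirm the short-legged quartets of the candidate's own small clades. There are exponentially many candidates, and tests involving false clades may return anything. By Proposition 1, however, a bad candidate already fails a test made entirely of true clades. So only $O(N^2)$ empirical covariances need to be accurate. The proof is in Appendix G.

## 8. Conclusion

We have determined the least Chernoff information produced by $k$ grafts in a latent binary tree, and the number of samples needed to learn such a tree up to $k$ grafts. Both are governed by the function $R$. The constants are not optimized, and the estimator of Proposition 8 searches over all trees. We do not prove that its rates can be attained in polynomial time.

## Appendix A. Proof of Proposition 1

Contract each maximal common clade to its root. This gives distinct binary trees $S,S'$ on the same set of at least four leaves. A *cherry* is a pair of leaves with a common neighbor. By maximality, $S$ and $S'$ share no cherry.

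Form a graph $H$ on the leaves outside $U$ by joining two leaves whose distance in $S$ is at most $10$. Let $H$ have $m$ components. These components and the singletons from $U$ form $M=m+|U|$ *blocks*. Write $S[F]$ and $S'[F]$ for the subtrees spanned by a set $F$ of leaves.

### A.1. The blocks form an agreement forest

In either tree, the subtree spanned by a component with at least two leaves is the union of the paths corresponding to its edges in $H$. If two such paths meet in $S$, each has an endpoint within distance $5$ of the meeting point. They therefore belong to the same component.

So paths from different components are disjoint in $S$. They are also disjoint in $S'$, since otherwise their endpoints would form a conflict avoiding $U$. A singleton block lies on no path between other leaves. Thus distinct blocks span disjoint subtrees in both trees.

Now let an edge $e$ of $S$ split a component $F$ into nonempty sets $F_1,F_2$. Each component of $H$ restricted to $F_1$ has an $H$-edge to $F_2$. It therefore contains a leaf within distance $10$ of the end of $e$ on its side. Consequently $F_1$ is connected by steps of $S$-length at most $20$, and so is $F_2$.

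A step within $F_1$ and a step within $F_2$ have disjoint paths in $S$. Since no conflict avoids $U$, their paths in $S'$ are disjoint too. Hence
$$S'[F_1]\cap S'[F_2]=\emptyset.\tag{A.1}$$
Every split of $F$ in $S$ is thus a split of $F$ in $S'$, so the induced binary topologies agree.

Expanding the clades gives an agreement forest of $T$ and $T'$. Therefore $d(T,T')\le2(M-1)$. This proves the proposition when $m\le1$, so assume $m\ge2$.

### A.2. An upper bound on the number of cherries

Let $S$ have $q$ cherries. At most $|U|$ of them meet $U$. Any other cherry $\{x,y\}$ lies in one component $F$. It is not a cherry of $S'$, so at least two edges branch off its path in $S'$. By (A.1), the set $F\setminus\{x,y\}$ lies beyond at most one of these edges. Another one therefore leaves $S'[F]$.

Distinct cherries avoiding $U$ have disjoint paths in $S'$, because they do not form a conflict. They thus give distinct incidences between a block and an edge leaving it.

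Contract each $S'[F]$ to one node. The result is a tree in which all other nodes have degree three. Since $\sum_v(\deg v-2)=-2$ in any tree, the degrees of the $M$ block nodes sum to at most $2M-2$. Hence
$$q\le|U|+2M-2=3|U|+2m-2.\tag{A.2}$$

### A.3. A lower bound on the number of cherries

Call an internal node of $S$ *deep* if it has no leaf neighbor. Deleting all leaves of $S$ gives a tree with $q$ leaves, whose nodes of degree three are the deep nodes. So there are $q-2$ deep nodes.

For each component $F$, walk in $S$ from $F$ to another component, and choose a node $v_F$ at distance exactly $3$ from $F$. The ball of radius $2$ around $v_F$ misses $F$ and lies within distance $5$ of $F$. Different components are more than $10$ apart. These balls are therefore disjoint, and any leaf in one of them belongs to $U$.

At least $m-|U|$ balls contain no leaf. In each of these, the center and its three neighbors are deep. With (A.2), this gives
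$$4(m-|U|)\le q-2\le3|U|+2m.$$
Thus $2m\le7|U|$, and $d(T,T')\le2m+2|U|\le9|U|$. $\square$

## Appendix B. Proof of Proposition 2

Define $V_0=1$ and $V_j=1+\frac{1+4\delta^2}{2a^2}V_{j-1}$. We show by induction that every statistic in the construction satisfies
$$\bar E[Z_{B,j}X_B]\ge\frac{p_j(B)}{\sqrt{V_j}}\big(\bar EZ_{B,j}^2\big)^{1/2}.\tag{B.1}$$
This is clear if $B$ is a leaf or $p_j(B)=0$.

Otherwise write (6) as $Y=p_1Z_1+p_2Z_2$, so that $p:=p_j(B)=(p_1+p_2)/2\le1$. Put $\sigma_i=(\bar EZ_i^2)^{1/2}$, omitting any term with $p_i=0$. Let $\mu,\mu'\ge0$ be the loadings of $Y$ in the two trees, and let $\bar\mu$ be their mean. The induction hypothesis gives
$$\bar\mu\ge\frac a{\sqrt{V_{j-1}}}\sum_i\sigma_ip_i^2.$$

Under $G$, the covariance of the two terms of $Y$ is the product of their covariances with $X_B$. These two numbers sum to $\mu$, so their product is at most $\mu^2/4$. The same holds under $G'$. Hence
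$$\bar EY^2\le\sum_i\sigma_i^2p_i^2+\frac{\mu^2+\mu'^2}4\le\sum_i\sigma_i^2p_i^2+\bar\mu^2.$$

With weights proportional to $p_i^2$, the numbers $\sigma_i$ have variance at most $\delta^2$ and mean at least $1/2$. Therefore
$$\frac{\sum_i\sigma_i^2p_i^2}{(\sum_i\sigma_ip_i^2)^2}\le\frac{1+4\delta^2}{p_1^2+p_2^2}\le\frac{1+4\delta^2}{2p^2}.$$
Combining the last three displays gives $\bar EY^2/\bar\mu^2\le1+(V_j-1)/p^2\le V_j/p^2$. This is (B.1).

Finally, the numbers $2^{-\mathrm{depth}(i)}$ sum to one over all leaves of $A$. Hence $p_h(A)\ge1-|A|2^{-h-1}\ge1/2$. Also $V_h\le(1+4\delta^2)^hR(|A|)\le eR(|A|)$ and $\bar EZ_{A,h}^2\ge1/4$. Substituting in (B.1) completes the proof. $\square$

## Appendix C. Proof of Proposition 3

Call a maximal common clade *large* if it has more than $18N/k$ leaves. There are at most $k/18$ large ones. Take a maximal family of disjoint conflicts containing no large clade, and let it have $J_0$ members. Its clades, together with the large clades, meet every conflict. Proposition 1 gives $k\le9(4J_0+k/18)$, so $J_0\ge k/72$.

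For each clade in these conflicts, and for each of its children, take the statistic of Proposition 2 with $\delta=0$. Its variance is at most $2$ in each tree. It satisfies $\rho^2\ge1/(16eR(18N/k))$, which gives property 1. Both of its loadings are positive.

We now extract from each conflict one pair with property 2.

*Case 1: some clade of the conflict has children $A_1,A_2$ with $r'_{A_i}>2r_{A_i}/a$ for both $i$.* By (2),
$$E'[Z_{A_1}Z_{A_2}]-E[Z_{A_1}Z_{A_2}]\ge a^2r'_{A_1}r'_{A_2}-r_{A_1}r_{A_2}\ge\tfrac34a^2\rho_{A_1}\rho_{A_2}.$$
Choose the pair $(A_1,A_2)$.

*Case 2: no clade of the conflict has this property.* Replace each non-leaf clade by a child with $\rho\le2r/a$. A leaf already has $r=r'=1$. We obtain four disjoint common clades for which $AB|CD$ holds in $T$, with legs of length at most $22$, and fails in $T'$.

Suppose $|E'[Z_AZ_B]-E[Z_AZ_B]|\le\eta_0r_Ar_B$ held for every pair among the four. Then (5) would apply to the covariances under $G'$. By (2) and (4), it would give $AB|CD$ in $T'$, a contradiction. So some pair, say $(A,B)$, has discrepancy greater than $\eta_0r_Ar_B\ge\eta\rho_A\rho_B$. Choose that pair.

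The $2J_0$ chosen clades are disjoint, so their roots are distinct. A ball of radius $L$ has fewer than $3\cdot2^L$ nodes. Each pair is therefore within distance $L$, in one tree or the other, of at most $12\cdot2^L$ pairs, itself included. Greedy selection leaves $J\ge J_0/(12\cdot2^L)$ pairs with property 3. $\square$

## Appendix D. Proof of Proposition 4

### D.1. Information carried by a clade

Let $M_A$ be the conditional mean of $X_A$ given the leaves of $A$, and put $\iota(A)=EM_A^2$. Let $A$ have children $A_1,A_2$, and put $x_i=a^2\iota(A_i)$. We claim that
$$\iota(A)\le x_1+x_2-x_1x_2.\tag{D.1}$$
Define $f(x,y)=1-\frac{(1-x)(1-y)}{1-xy}$, which is at most $x+y-xy$ on $[0,1)^2$. For Gaussian trees, linear regression gives $\iota(A)=f(x_1,x_2)$.

For Ising trees, put $U_i=aM_{A_i}$. The leaves of $A$ have density $1+U_1U_2$ relative to the product of the laws of the two children. Also $M_A=(U_1+U_2)/(1+U_1U_2)$. Under the product law, $U_1$ and $U_2$ are independent and symmetric. Averaging over their signs gives
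$$\iota(A)=E_\otimes\frac{(U_1+U_2)^2}{1+U_1U_2}=E_\otimes f(U_1^2,U_2^2).$$
This proves (D.1), since $EU_i^2=x_i$.

The right side of (D.1) increases in each argument. So if both children have $\iota\le y\le1$, then
$$\frac1{\iota(A)}\ge\frac1{2a^2y(1-a^2y/2)}\ge\frac1{2a^2y}+\frac14.$$
Iterating over $\lfloor\log_2(N/m)\rfloor$ levels, starting from $y=1$, yields $\iota(B_i)\le\iota_*:=K/R(N/m)$. Inequality (D.1) also gives $\iota(C_j)\le a^2(\iota(C_{j-1})+\iota_*)$. Hence $\iota(C_j)\le\iota_*/(1-a^2)$.

### D.2. Fano's inequality

For disjoint clades $A,B$, the mutual information between their leaves is at most $K\iota(A)\iota(B)$. In the Gaussian case it equals $-\frac12\log(1-\theta_{AB}^2\iota(A)\iota(B))$, and $\theta_{AB}\le a$. In the Ising case the density relative to the product law is $1+\theta_{AB}M_AM_B$. The mutual information is then at most the $\chi^2$-divergence $\theta_{AB}^2\iota(A)\iota(B)$.

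Let $P_0$ be the product of the leaf laws of $B_1,\dots,B_m$. It does not depend on $\pi$. By the chain rule, the Kullback–Leibler divergence of the leaf law of $G_\pi$ from $P_0$ is the sum, over $2\le j\le m$, of the mutual informations between $C_{j-1}$ and $B_{\pi(j)}$. It is therefore at most $Km\iota_*^2$. For uniform $\pi$, the mutual information between $\pi$ and $n$ samples is at most $Knm\iota_*^2$.

Let $V$ be the largest number of permutations $\pi$ with $d(\hat T,T_\pi)<k$ for a single tree $\hat T$. To bound $V$, restrict all trees to one fixed leaf from each group. Each restricted tree arises from at most $8$ permutations. A tree on $m$ leaves has at most $8m^2$ trees within one graft. Thus $V\le8(8m^2)^{k-1}\le m^{3k}$.

Since $m!\ge m^{m/2}$ and $m\ge12k$, we have $\log(m!/V)\ge\frac14m\log m$. Fano's inequality now gives
$$\frac34\le\frac{Knm\iota_*^2+\log2}{\frac14m\log m},$$
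and the proposition follows. $\square$

## Appendix E. Proof of Proposition 5

Take the $J$ pairs from Proposition 3. Index $2J\times2J$ matrices by their clades, with one diagonal $2\times2$ block for each pair. Write $\sigma_i$ for the $i$-th largest singular value.

### E.1. Correlations between different pairs

Let $\Theta$ be the correlation matrix of the $2J$ roots in either tree, and let $\Theta_0$ be its block-diagonal part. We claim that
$$\Theta-\Theta_0=\Theta_1+\Theta_2,\qquad\operatorname{rank}\Theta_1\le J/4,\qquad\|\Theta_2\|\le65b^L.\tag{E.1}$$

Hang the tree from a leaf. Repeatedly cut a lowest edge that has at least $32$ of the remaining chosen roots below it, and set the detached piece aside. This makes at most $J/16$ cuts, and every piece contains at most $64$ chosen roots.

Let $\tilde\Theta$ be the correlation matrix obtained by giving the cut edges weight zero. Setting one weight to zero changes the matrix by rank at most two, since correlations across an edge factorize. Hence $\operatorname{rank}(\Theta-\tilde\Theta)\le J/8$.

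Consider $\tilde\Theta-\Theta_0$. Outside the diagonal blocks, each row has at most $64$ nonzero entries, each at most $b^L$ by property 3. Inside a block, an entry is nonzero only if the path of that pair was cut. If the path is longer than $L$, the entry has modulus at most $b^L$.

Paths of length at most $L$ from different pairs are disjoint. Otherwise two of their endpoints would be within distance $L$. So at most $J/16$ such paths are cut, and their blocks have total rank at most $J/8$. The remaining symmetric matrix has absolute row sums at most $65b^L$. This proves (E.1).

### E.2. Main proof

Let $\Gamma,\Gamma'$ be the covariance matrices of the $2J$ statistics. They are positive definite, because the statistics are nonzero and have disjoint supports. Put
$$F=\operatorname{diag}(\rho)^{-1}(\Gamma'-\Gamma)\operatorname{diag}(\rho)^{-1},$$
and let $F_0$ be the block-diagonal part of $F$. By property 2, each block has norm at least $\eta$. Hence $\sigma_J(F_0)\ge\eta$.

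Let $D=\operatorname{diag}(r/\rho)$ and $D'=\operatorname{diag}(r'/\rho)$. Both have norm at most one. By (2),
$$F-F_0=D'(\Theta'-\Theta'_0)D'-D(\Theta-\Theta_0)D.$$
By (E.1), this is a matrix of rank at most $J/2$ plus a matrix of norm at most $130b^L\le\eta/2$. Weyl's inequalities give $\sigma_{\lceil J/2\rceil}(F)\ge\eta/2$. Property 1 then gives
$$\sigma_{\lceil J/2\rceil}(\Gamma'-\Gamma)\ge\eta\varepsilon/2.$$

Write $\Gamma'-\Gamma=\Gamma^{1/2}W\Gamma^{1/2}$, and put $i=\lceil J/6\rceil$. Then $3i-2\le\lceil J/2\rceil$. Also $\sigma_i(\Gamma)\le\operatorname{tr}\Gamma/i\le4J/i\le24$. The multiplicative Weyl inequality yields
$$\eta\varepsilon/2\le\sigma_{3i-2}(\Gamma'-\Gamma)\le\sigma_i(\Gamma)\,\sigma_i(W)\le24\,\sigma_i(W).$$
So at least $i\ge ck$ eigenvalues of $\Gamma'\Gamma^{-1}$ differ from $1$ by at least $t=\eta\varepsilon/48$.

The quadratic forms $\Gamma,\Gamma'$ are restrictions of $\Sigma,\Sigma'$ to one subspace. By the Courant–Fischer theorem, $\Sigma'\Sigma^{-1}$ has at least as many eigenvalues in $[1+t,\infty)$ as $\Gamma'\Gamma^{-1}$ has, and at least as many in $(0,1-t]$. This is the interlacing used for dimension reduction in [1]. $\square$

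## Appendix F. Proof of Proposition 6(a) for Ising trees

Take the pairs $(A_j,B_j)$ from Proposition 3, and put
$$S=\sum_{j=1}^Js_j\frac{Z_{A_j}Z_{B_j}}{\rho_{A_j}\rho_{B_j}}.$$
Choose the signs $s_j$ so that $ES-E'S\ge\eta J$. We bound the exponential moments of $S$ under $G$. The argument under $G'$ is identical.

Write the $j$-th term as $\tau_jV_j$, where $\tau_j=X_{A_j}X_{B_j}$. Then $\tau_j$ is the product of the edge signs on the path between the two roots. This path uses no edge inside a chosen clade. The variable $V_j$ depends only on edge signs inside $A_j$ and $B_j$. Hence the $V_j$ are independent of each other and of $(\tau_1,\dots,\tau_J)$.

We have $|EV_j|=r_{A_j}r_{B_j}/(\rho_{A_j}\rho_{B_j})\le1$ and $|V_j|\le|Z_{A_j}Z_{B_j}|/\varepsilon$. By (3),
$$E\big[V_j^2e^{|tV_j|}\big]\le K/\varepsilon^2\qquad(|t|\le c\varepsilon).\tag{F.1}$$

We next order the pairs so that
$$\big|E[\tau_j\mid\tau_1,\dots,\tau_{j-1}]-E\tau_j\big|\le\eta/4.\tag{F.2}$$
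List first the pairs whose paths have length at most $L$. By property 3 these paths are disjoint, so their $\tau_j$ are independent. Then hang the tree from any node, and list the remaining pairs by increasing depth of their deeper endpoint.

Let $v$ be the deeper endpoint of one of these remaining pairs. Its path contains the $L/2$ edges directly above $v$. No earlier path uses any of these edges:

- An earlier path of length at most $L$ that did so would have an endpoint within distance $L$ of $v$.
- An earlier long path that did so would have an endpoint below that edge and no deeper than $v$. This endpoint would also be within distance $L$ of $v$.

Both cases contradict property 3. Averaging over these $L/2$ edge signs bounds both means in (F.2) by $b^{L/2}$ in modulus. This proves (F.2).

Apply $e^x\le1+x+x^2e^{|x|}$ to each term, conditionally on the earlier ones. By (F.1) and (F.2),
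$$\log Ee^{tS}\le tES+J|t|\eta/4+KJt^2/\varepsilon^2\qquad(|t|\le c\varepsilon).$$
By the Cauchy–Schwarz inequality, for $0<t\le c\varepsilon$,
$$\Big(\sum_x\sqrt{p(x)p'(x)}\Big)^2\le Ee^{-tS}\,E'e^{tS}\le\exp\big(-Jt\eta/2+2KJt^2/\varepsilon^2\big).$$
Take $t$ to be a small constant multiple of $\varepsilon^2$. Then $CI(G\|G')\ge cJ\varepsilon^2\ge ck/R(N/k)^2$. $\square$

## Appendix G. Proof of Proposition 8

The lower bound follows from Proposition 4. The terms of $\Phi$ with $k\le m<12k$ are comparable to the term with $m=12k$. It remains to prove the upper bound.

### G.1. The estimator

Put $s=\min(N,10N/k)$. Call a rooted tree *small* if it has at most $s$ leaves. For any two small rooted trees $A,B$ on disjoint sets of labels, we will construct an empirical quantity $\hat\gamma_{AB}$ and a tolerance $\delta_{AB}$.

With probability at least $3/4$, there will be positive numbers $r_A$ such that
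$$|\hat\gamma_{AB}-r_Ar_B\theta_{AB}|\le\delta_{AB}\le\tfrac12\eta_0r_Ar_B\tag{G.1}$$
for all disjoint small clades $A,B$ of the true tree. Nothing is required of other rooted trees.

Say that $AB|CD$ is *confirmed* if $\hat\gamma_{AB}>\delta_{AB}$, $\hat\gamma_{CD}>\delta_{CD}$ and
$$(\hat\gamma_{AB}-\delta_{AB})(\hat\gamma_{CD}-\delta_{CD})>(\hat\gamma_{AC}+\delta_{AC})(\hat\gamma_{BD}+\delta_{BD}).$$
Accept a tree if every quartet $AB|CD$ of its disjoint small clades with legs of length at most $20$ is confirmed. Output any accepted tree, or an arbitrary tree if none is accepted.

Assume (G.1). The true tree $T$ is accepted by (5). By (4), every confirmed quartet of disjoint small clades of $T$ holds in $T$.

Let $\hat T\ne T$ be accepted. Then every conflict of $\hat T$ with $T$ contains a clade that is not small. At most $k/10$ maximal common clades are not small. Proposition 1 gives $d(\hat T,T)\le9k/10<k$.

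It remains to achieve (G.1) with $K\Phi$ samples.

### G.2. The case $2a^2\le1$

Put $H=\lceil\log_2s\rceil$ and $\delta=1/(2\sqrt{H+1})$. Reserve $H$ independent batches of $K(H+1)\log N$ samples each. In (6), divide $Y_{A,j}$ by its empirical root mean square in batch $j$. If that number is zero, divide by one.

Given the earlier batches, $Y_{A,j}$ is a fixed linear statistic. Apply (3), Bernstein's inequality, and a union bound over the fewer than $4N$ true clades and the $H$ levels. With probability at least $19/20$, every nonzero $Z_{A,j}$ of a true clade has standard deviation in $[1-\delta,1+\delta]$. Condition on batches for which this holds.

These batches use at most $K\log N\log^2(eN/k)\le K\Phi$ samples. The last inequality holds because $R$ is at least its critical value when $2a^2\le1$.

For a rooted tree $A$, let $A^-$ be its child with fewer leaves, with ties broken by the least label. For a leaf put $A^-=A$. Define
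$$A^\circ=(A^-)^-,\qquad s_A=|A^\circ|,\qquad\ell_A=\log(eN/s_A),\qquad Z_A=Z_{A^\circ,\lceil\log_2s_A\rceil}.$$
The roots of $A$ and $A^\circ$ are at most two edges apart. For true small clades, Proposition 2 therefore gives $r_A^2\ge c/R(s_A)$.

Passing to $A^\circ$ ensures that
$$\sum_As_A^2\le2N^2,\tag{G.2}$$
where the sum is over the clades of the true tree. To see this, note that the clades with fewer than $N/2$ leaves are pairwise nested or disjoint. Each pair of leaves is therefore split between the children $B_1,B_2$ of at most one such clade $B$. So $\sum_B|B_1||B_2|\le N^2/2$.

If $s_A>1$, then $B=A^-$ is such a clade and $s_A^2\le|B_1||B_2|$. Each $B$ is a child of at most two clades. The terms with $s_A=1$ contribute at most $4N\le N^2$. This proves (G.2).

Let $\hat\gamma_{AB}$ be the empirical mean of $Z_AZ_B$ over a final batch of $n_0\ge K\log N$ samples. Put $\delta_{AB}=K\sqrt{(\ell_A+\ell_B)/n_0}$. By (2), (3) and Bernstein's inequality, the first inequality in (G.1) fails for a given true pair with probability at most $2e^{-2\ell_A-2\ell_B}$. By (G.2), these probabilities sum to at most $2(2/e^2)^2<1/5$.

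The second inequality in (G.1) holds once
$$n_0\ge K\,R(s)\max_{1\le x\le s}R(x)\log(eN/x).$$
If $2a^2=1$, the right side is at most $K\log^2(es)\log N$. If $2a^2<1$, it is at most $Ks^{2\beta}\log(eN/s)$. Both are at most $K\Phi$. The total failure probability is at most $1/20+1/5=1/4$.

### G.3. The case $2a^2>1$

Here $\Phi\asymp\log N$, so we cannot use a fresh batch at every level.

*Gaussian trees.* Let $x_v\in\mathbb R^n$ be the vector of samples at node $v$, and put $u_v=x_v/\|x_v\|$. Write $u_A$ for this vector at the root of a clade $A$. For a leaf put $z_A=u_A$. Otherwise put
$$z_A=\frac{z_{A_1}+z_{A_2}}{\|z_{A_1}+z_{A_2}\|}.$$
Set $\hat\gamma_{AB}=\langle z_A,z_B\rangle$. For true clades set $r_A=\langle z_A,u_A\rangle$.

Let $y,y'$ be two of these unit vectors, computed from parts of the true tree separated by a node $v$. Given $x_v$, they are independent, and their laws are invariant under rotations fixing $x_v$. Concentration on the sphere gives
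$$|\langle y,y'\rangle-\langle y,u_v\rangle\langle u_v,y'\rangle|\le\delta,\tag{G.3}$$
except with probability $2e^{-(n-1)\delta^2/2}$.

Take $n=K\delta^{-2}\log N$. With probability at least $3/4$, (G.3) holds for all $O(N^3)$ choices involving nodes and clades of the true tree, and $|\langle u_v,u_{v'}\rangle-\theta_{vv'}|\le\delta$ for all nodes. Two applications of (G.3) then give $|\hat\gamma_{AB}-r_Ar_B\theta_{AB}|\le3\delta$.

Put $r_0=(1-1/(2a^2))^{1/2}$. We show by induction that $r_A\ge r_0$ when $\delta$ is a small enough constant. Leaves have $r_A=1$. If the bound holds for the children of $A$, then $q_i=\langle z_{A_i},u_A\rangle\ge ar_0-2\delta>0$. Hence $r_A>0$, and (G.3) gives
$$r_A^{-2}\le\frac{2+2\delta+2q_1q_2}{(q_1+q_2)^2}\le\frac{1+\delta}{2(ar_0-2\delta)^2}+\frac12.$$
At $\delta=0$ the right side equals $r_0^{-2}-1/2$. So the induction closes for small $\delta$. Requiring also $3\delta\le\eta_0r_0^2/2$ gives (G.1) with $\delta_{AB}=3\delta$.

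*Ising trees.* We use Mossel's recursive majority theorem [3], in the form applied in [4]. If $2a^2>1$, there are $\ell$ and $r_0>0$ with the following property. On a complete binary tree whose depth is a multiple of $\ell$ and whose weights are all at least $a$, apply majority recursively to blocks of $\ell$ levels, breaking ties by fair coins. The result has correlation at least $r_0$ with the root.

Extend each rooted tree $A$ to such a complete tree by simulating edges of weight $a$ below its leaves. Let $Z_A\in\{\pm1\}$ be the recursive majority, using independent auxiliary randomness for each $A$ and each sample. For a true clade, sign symmetry gives $E[Z_A\mid X_A]=r_AX_A$ with $r_A\ge r_0$. The Markov property then gives (2).

Let $\hat\gamma_{AB}$ be the empirical mean of $Z_AZ_B$, and put $\delta_{AB}=\eta_0r_0^2/2$. Hoeffding's inequality and a union bound over the true pairs give (G.1) with $K\log N$ samples. $\square$
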